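# Truthful Opinion Pooling without Payments via Interlacing Roots

Claude

*Autonomous unpublished manuscript*

## Abstract

Park et al. (2024) let labelers report probability vectors over candidate answers, and make the pooling of these vectors truthful by charging VCG payments. We ask which pooling rules are truthful for the Kullback–Leibler (KL) loss when nobody pays. We first construct a continuum of such rules. Give the answers distinct real scores, turn each report into a polynomial whose roots interlace the scores, and take the median of each root. We then prove a converse for any number of answers. Every anonymous truthful rule in which no single labeler has a veto is a nested version of this construction, with fixed phantom reports allowed. Neither continuity nor measurability is assumed, and for three answers unanimity can replace the no-veto condition. On the closed simplex, the continuous anonymous truthful rules without veto are exactly the unnested ones. The coordinates that truthfulness selects turn out to be the Kalnins–Miller separation coordinates of classical mechanics on the sphere.

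## 1 Introduction

In reinforcement learning from human feedback (RLHF), labelers who disagree may distort their feedback to move the trained model. Park et al. (2024, Section 5) model this with *probabilistic opinions*. Labeler $i$ holds a distribution $p_i$ over $K$ answers, the reports are pooled into a distribution $q$, and her utility is $-d(p_i,q)$ minus a payment. Their first example of $d$ is the KL divergence. They show that VCG payments make the welfare-maximizing pool truthful.

Report-dependent charges are often unavailable, so we set them to zero and determine what is left. There are two challenges. The first (**C1**) is **to find truthful rules**: the answerwise median is not a distribution, and the loss singles out no other coordinates. The second (**C2**) is **to show that the list is complete**. Each ideal point carries only one preference, so the classical decomposition theorems for rich domains do not apply.

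For (**C1**), we use **the roots of $\sum_a p(a)/(t-c_a)$ as coordinates**, where $c_1<\dots<c_K$ are arbitrary scores. In these coordinates every labeler's loss is a sum of single-peaked functions of one variable each. The construction can be nested along any tree of answers.

For (**C2**), we magnify an arbitrary truthful rule near unanimous profiles, which yields an orthogonal frame at almost every opinion. The incentive constraints force these frames to **assemble into hyperplanes that are orthogonal wherever they meet**. We then classify such families of hyperplanes algebraically.

### 1.1 Related Works

**Strategic Feedback and Budget Aggregation.** Kleine Buening et al. (2025) study payment-free RLHF with linear rewards and give an approximately strategyproof median algorithm. Truthful aggregation of distributions has been studied for $\ell_1$ losses (Freeman et al., 2021), Leontief utilities (Brandt et al., 2024) and preferences based on cumulative distribution functions (Laraki and Varloot, 2021). Minimizing $\mathrm{KL}(p\|q)$ means maximizing $\prod_a q(a)^{p(a)}$, so our results also classify budget division rules under Cobb–Douglas utilities.

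**Characterizations of Median Rules.** Moulin (1980) characterized medians with phantom reports on a line. Border and Jordan (1983) treated separable preferences in several dimensions, with the coordinates given in advance. For Euclidean distance the coordinates must be deduced, which Kim and Roush (1984) did in the plane.

**Separation Coordinates.** Our coordinates are classical. Under $p\mapsto\sqrt p$ they become Neumann's (1859) elliptic coordinates on the sphere and their nested versions. Kalnins and Miller (1986) showed that these are the orthogonal coordinates separating the Hamilton–Jacobi equation, and Schöbel and Veselov (2015) identified their parameter space. Our proofs use neither classification. To our knowledge, the connection with incentives is new.

**Comparison with Recent Works.** The closest work is Jia (2026), who classifies translation-equivariant Euclidean rules with bounded individual influence in every dimension. We apply that theorem in the tangent spaces of the simplex. Our rules have no translation symmetry and their frames vary from point to point, so our main task is to determine how the frames fit together. Chen and Wang (2026) prove dictatorship on the whole boundary of a strictly convex body. Our regularity lemma adapts their two-agent argument of contracting toward the diagonal, which also appears in Jia (2026). Our passage from frames to hyperplanes borrows the idea of a kinetic formulation from Jabin, Otto and Perthame (2002).

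**Notation.** Throughout, $K\ge3$, $N\ge3$ and $d=K-1$. The open simplex in $\mathbb R^K$ is $\Delta$, its closure is $\bar\Delta$, and $p(B)=\sum_{a\in B}p(a)$. Let $V=\{v\in\mathbb R^K:\sum_av(a)=0\}$, with unit sphere $\mathbb S$ and orthogonal projection $\Pi$. The entrywise product is $\circ$. Put $\Phi(p)=\Pi\log p$ and $g_p=D\Phi(p):V\to V$. The Fisher inner product on $V$ is $\langle u,v\rangle_p=\langle g_pu,v\rangle=\sum_au(a)v(a)/p(a)$.

## 2 Preliminaries

**Pooling Rules.** A rule is any map $f:\Delta^N\to\Delta$. It is *dominant strategy incentive-compatible* (DSIC) if, for all profiles $P=(p_1,\dots,p_N)$, all $i$ and all $p_i'$,
$$\mathrm{KL}\big(p_i\,\|\,f(P)\big)\le \mathrm{KL}\big(p_i\,\|\,f(p_i',P_{-i})\big).$$
It is *anonymous* if it is symmetric in the reports, and *unanimous* if $f(p,\dots,p)=p$. It is *veto-free* if it returns $p$ whenever at least $N-1$ reports equal $p$.

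**Slices.** A vector $n\in\mathbb R^K$ with entries of both signs defines the *slice* $H_n=\{p\in\Delta:\langle n,p\rangle=0\}$. Every nonempty hyperplane section of $\Delta$ has this form, with $n$ unique up to scale. The Fisher normal of $H_n$ at $p$ is $p\circ n$. We therefore call two slices through $p$ *orthogonal at $p$* if $\langle n\circ n',p\rangle=0$.

**Euclidean Rules.** Apart from standard analysis, we use only the following known result.

**Proposition 1** *(Jia, 2026, Theorem 7.3; Kim and Roush, 1984).* Let $E$ be a $d$-dimensional Euclidean space. Let $m:E^N\to E$ be continuous, anonymous, unanimous, equivariant under common translations, and strategyproof for Euclidean distance. Suppose that either

1. the set $\{m(v_i,v_{-i}):v_i\in E\}$ is bounded for every $v_{-i}$, or
2. $d=2$.

Then there are an orthonormal basis $(b_j)$ and ranks $k_j\in[N]$ such that $\langle b_j,m(v)\rangle$ is always the $k_j$-th smallest of $\langle b_j,v_1\rangle,\dots,\langle b_j,v_N\rangle$. In case 1, $2\le k_j\le N-1$.

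Case 1 is Jia's theorem. In case 2, Kim and Roush give a coordinatewise median with constant phantoms in some orthonormal basis. Translating a profile beyond all finite phantoms shows that it has fixed ranks.

## 3 Truthful Pooling via Interlacing Roots

**An Example with Three Answers.** Every $q\in\Delta$ can be written uniquely as
$$q=\Big(\tfrac{(1-u)(1+v)}2,\ uv,\ \tfrac{(1+u)(1-v)}2\Big),\qquad u,v\in(0,1).$$
Each entry is a function of $u$ times a function of $v$, so the KL loss splits into two terms. The reports $(0.6,0.1,0.3)$, $(0.45,0.4,0.15)$ and $(0.12,0.16,0.72)$ have coordinates $(0.2,0.5)$, $(0.5,0.8)$ and $(0.8,0.2)$. The coordinatewise median $(0.5,0.5)$ gives the pool $(0.375,0.25,0.375)$.

### 3.1 Algorithm

**Definition 1** *(Scored Tree).* A scored tree is a rooted tree of subsets of $[K]$, with root $[K]$ and the singletons as leaves. The children $B_1,\dots,B_m$ ($m\ge2$) of each internal node partition it and carry scores $c_1<\dots<c_m$. Two scored trees are *equivalent* if they differ by an invertible affine change of the scores at each node, possibly reversing their order.

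The intervals $(c_h,c_{h+1})$ are the *gaps* of the node. A tree has $K-1$ gaps in total, which we list as $I_1,\dots,I_d$. For a gap $I_j$ of the node $S$ and $t\in I_j$, define $n_{j,t}\in\mathbb R^K$ to equal $1/(t-c_h)$ on $B_h$ and $0$ outside $S$. The function
$$t\mapsto\langle n_{j,t},p\rangle=\sum_{h=1}^m\frac{p(B_h)}{t-c_h}$$
decreases strictly from $+\infty$ to $-\infty$ on $I_j$. Let $\lambda_j(p)$ be its zero.

> **Algorithm 1: Root-Median Pooling**
>
> **Parameters:** a scored tree, and phantoms $\beta_{j,1}\le\dots\le\beta_{j,N-1}$ in the closure of each gap $I_j$.
>
> **Input:** reports $p_1,\dots,p_N$.
>
> 1. For each $j$, let $t_j$ be the median of $\lambda_j(p_1),\dots,\lambda_j(p_N),\beta_{j,1},\dots,\beta_{j,N-1}$.
> 2. For each internal node $S$ and each child $B_h$, set
> $$\frac{q(B_h)}{q(S)}=\frac{\prod_{j:\ I_j\text{ a gap of }S}|c_h-t_j|}{\prod_{h'\ne h}|c_h-c_{h'}|}.\tag{1}$$
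>
> **Output:** $q$.

For odd $N$, placing half of the phantoms at each end of every gap gives the ordinary median of each root.

### 3.2 Results and Analyses

The proofs for this section are in Appendix B.

**Lemma 1** *(Root Coordinates).* The map $\lambda:\Delta\to\prod_jI_j$ is a diffeomorphism whose inverse is given by (1), and
$$\frac{\partial\log q}{\partial\lambda_j}=n_{j,\lambda_j}.\tag{2}$$
The level sets of $\lambda_1,\dots,\lambda_d$ through any $p$ are slices that are pairwise orthogonal at $p$.

We call these $d$ slices the *frame* of the tree at $p$.

**Theorem 1** *(Truthfulness without Payments).* Algorithm 1 is anonymous, unanimous and DSIC. It is veto-free if and only if $\beta_{j,1}$ and $\beta_{j,N-1}$ are the two endpoints of $I_j$ for every $j$.

**Remark 1** *(Binary Trees).* At a node with two children, the root coordinate is an affine function of a conditional probability. For binary trees, Theorem 1 is thus an immediate consequence of the chain rule for KL, and we do not claim that case as new. The chain rule does not explain nodes with three or more children.

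## 4 Classification of Truthful Pooling Rules

Our main result says that Algorithm 1 is exhaustive. The proofs for this section are in Appendix C.

**Theorem 2** *(Classification).* Let $f:\Delta^N\to\Delta$ be anonymous, unanimous and DSIC. Suppose that $f$ is veto-free or that $K=3$. Then $f$ is given by Algorithm 1, and its scored tree is unique up to equivalence.

**Remark 2** *(Three Labelers).* For $N=3$, a veto-free rule has no free phantoms. The anonymous veto-free DSIC rules therefore correspond bijectively to equivalence classes of scored trees. These classes are the points of $\overline M_{0,K+1}(\mathbb R)$, the $(K-2)$-dimensional real moduli space of stable genus-zero curves (see Schöbel and Veselov, 2015). For $K=3$ this space is a circle, on which the binary trees are just three points.

The next result shows why nodes with many children matter. Call a tree a *star* if its root is its only internal node. The definitions of Section 2 extend to $\bar\Delta$, with KL taking values in $[0,\infty]$.

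**Corollary 1** *(Opinions with Zeros).* A rule $\bar\Delta^N\to\bar\Delta$ is continuous, anonymous, veto-free and DSIC if and only if it is the continuous extension of a veto-free instance of Algorithm 1 on a star. Every such instance has a continuous extension.

Thus, once labelers may give an answer probability zero, these axioms leave one method: fix distinct scores $c_a$ and take medians, with phantoms, of the ordered roots of
$$\sum_ap_i(a)\prod_{a'\ne a}(t-c_{a'}).$$

**Corollary 2** *(Symmetry among Answers).* For $f$ as in Theorem 2, the permutations of the answers that commute with $f$ form a group whose order is a power of two. In particular, $f$ never commutes with all permutations. For odd $N$, some such rule has a transitive symmetry group if and only if $K$ is a power of two.

# Supplementary Materials

## A Limitations

We treat deterministic anonymous rules and prove no welfare guarantee for them. For $K\ge4$ we do not classify rules with veto power. Also for $K\ge4$, Theorem 2 depends on case 1 of Proposition 1, which comes from a recent preprint.

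## B Deferred Proofs in Section 3

### B.1 Proof of Lemma 1

At a node $S$, comparing zeros, poles and behavior at infinity gives
$$\sum_h\frac{p(B_h)/p(S)}{t-c_h}=\frac{\prod_j(t-\lambda_j(p))}{\prod_h(t-c_h)},\tag{3}$$
where $j$ runs over the gaps of $S$. Taking residues gives (1). Conversely, choose any one point in each gap. The residue of the right side at $c_h$ has $m-h$ negative factors in both numerator and denominator, so it is positive. The residues sum to one. Hence $\lambda$ is a bijection. It is smooth by the implicit function theorem, and its inverse is polynomial.

Multiplying (1) along the path from the root to a leaf and taking logarithms gives (2). The set $\{\lambda_j=t\}$ is the slice of $n_{j,t}$. Finally, differentiating $\langle n_{j,\lambda_j},q\rangle=0$ in $\lambda_l$ for $l\neq j$ gives $\langle n_{j,\lambda_j}\circ n_{l,\lambda_l},q\rangle=0$. ∎

### B.2 Proof of Theorem 1

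By (2),
$$-\mathrm{KL}(p\|q)=C(p)+\sum_ju_j^p(\lambda_j(q)),\qquad (u^p_j)'(t)=\langle n_{j,t},p\rangle .$$
So $u_j^p$ increases up to $\lambda_j(p)$ and decreases afterwards. In each coordinate, the truthful median lies between $\lambda_j(p_i)$ and any median that labeler $i$ can obtain by deviating. Truthful reporting therefore maximizes every term.

Anonymity and unanimity are immediate. Suppose $N-1$ reports have $j$-th coordinate $s$. If the remaining report is smaller, the median equals $s$ exactly when $\beta_{j,N-1}\ge s$. If it is larger, the median equals $s$ exactly when $\beta_{j,1}\le s$. Requiring both for all $s\in I_j$ gives the last claim. ∎

## C Deferred Proofs in Section 4

Let $f$ satisfy the hypotheses of Theorem 2. Put $F=\Phi(f)$ and
$$U_i=\langle p_i,\log f\rangle=\langle p_i,F\rangle-\log\sum_ae^{F(a)}.$$
Let $D_i$ denote the derivative in $p_i$ along $V$. A matrix field $M$ on $\Delta$ is *curl-free* if $\partial_e(Me')=\partial_{e'}(Me)$ as distributions for all $e,e'\in V$.

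### C.1 Regularity

**Lemma 2.** The map $F$ is locally Lipschitz. There is a measurable symmetric matrix field $T(p;w)$ on $\Delta\times V^{N-1}$, invariant under positive scaling of $w$, with $0\preceq T(p;w)\preceq g_p$, such that almost everywhere
$$D_iF(P)=T\big(p_i;(p_{i'}-p_i)_{i'\ne i}\big),\qquad D_iF(P)\,(p_i-f(P))=0.\tag{4}$$
For almost every $w$, the field $T(\cdot\,;w)$ is curl-free.

*Proof.* **Step 1: Local bounds.** Suppose the labelers reporting $p$ switch, one at a time, to another report present in the profile. By DSIC, $\mathrm{KL}(p\|f)$ never decreases, and the final profile has fewer distinct reports. Induction on that number, starting from unanimity, gives two facts for each compact $C\subset\Delta$. First, $f(C^N)$ is relatively compact in $\Delta$. Second, $f(P)-p_1\to0$ uniformly on $C^N$ as the diameter of $P$ tends to $0$.

**Step 2: Measurability.** DSIC says that
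$$U_i(p_i',P_{-i})\ge U_i(P)+\langle p_i'-p_i,F(P)\rangle.$$
Thus $U_i$ is convex in $p_i$ with subgradient $F$, and $\langle p_i'-p_i,F(p_i',P_{-i})-F(P)\rangle\ge0$.

Work in a product of open balls on which $|F|\le L$. For $e\in\mathbb S$ and $\eta\in(0,1)$, let $\Gamma=\{v\in V\setminus\{0\}:|v/|v|-e|<\eta\}$. Changing one report at a time gives
$$\langle e,F(P')-F(P)\rangle\ge-2NL\eta\qquad\text{whenever }P'-P\in\Gamma^N.\tag{5}$$
For $c\in\mathbb R$, let $Z_+$ and $Z_-$ be the closures of $\{\langle e,F\rangle>c+2NL\eta\}$ and $\{\langle e,F\rangle<c\}$. If $P\in Z_+$, then the open cone $P+\Gamma^N$ misses $Z_-$. So $Z_+\cap Z_-$ has no Lebesgue density point and is null. Countably many such sets cover the discontinuities of $F$. Hence $F$ is continuous almost everywhere, and in particular measurable.

**Step 3: Radial invariance.** As distributions, $D_iU_i=F$, so $T_i:=D_iF=D_i^2U_i$ is symmetric and positive semidefinite. Write $\partial_{i,e}$ for the derivative in $p_i$ in direction $e$. For all $i,i'$, the trilinear form
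$$\langle e'',\partial_{i,e}\partial_{i',e'}F\rangle\tag{6}$$
is symmetric in $(e,e'')$ and in $(e',e'')$, hence totally symmetric.

For $i\ne i'$, apply $\partial_{i,e}\partial_{i',e'}$ to $U_i-U_{i'}=\langle p_i-p_{i'},F\rangle$. The first derivatives of $F$ cancel, leaving $\langle p_i-p_{i'},\partial_{i,e}\partial_{i',e'}F\rangle=0$. By total symmetry, this says
$$\big((p_{i'}-p_i)\cdot D_{i'}\big)T_i=0.$$
Use the coordinates $p=p_1$ and $w=(p_{i'}-p_1)_{i'\geq2}$. For $0<\epsilon\le1$, the map $\delta_\epsilon(p,w)=(p,\epsilon w)$ sends the domain into itself. The last identity shows that the pullback $\delta_\epsilon^*T_1$ equals $T_1$.

**Step 4: Lipschitz bound.** In these coordinates,
$$D_p(\delta_\epsilon^*F)=\sum_i\delta_\epsilon^*T_i\succeq T_1.$$
By Step 1, $\delta_\epsilon^*F\to\Phi(p)$ locally uniformly, so $0\preceq T_1\preceq g_{p_1}$. The same argument applies to every labeler. Hence $F$ agrees almost everywhere with a locally Lipschitz map $\tilde F$. In (5), let $P'\to P$ through points where $F=\tilde F$, and then let $\eta\to0$. This gives $\langle e,\tilde F(P)-F(P)\rangle\ge0$ for every $e$, so $F=\tilde F$ everywhere.

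Extend $T_1$ to all $w$ by scaling, and call the result $T$. Anonymity gives the first part of (4). The second part is labeler $i$'s first-order condition. Finally, $D_pT=\sum_iD_iT_1$ is totally symmetric by (6), and this extends to all $w$ by scaling. Testing against a countable dense family of functions of $p$ gives the last claim. ∎

### C.2 Tangent Rules

**Lemma 3.** There are Borel maps $\xi_j:\Delta\to V$ and $k_j:\Delta\to[N]$, for $j\in[d]$, such that almost everywhere $\langle\xi_j,g_p^{-1}\xi_l\rangle=\mathbf 1[j=l]$ and
$$T(p;w)=\sum_j\mathbf 1\big[\#\{i:\langle\xi_j,w_i\rangle<0\}=k_j-1\big]\ \xi_j\xi_j^\top.\tag{7}$$
In particular $\sum_j\xi_j\xi_j^\top=g_p$. If $f$ is veto-free, then $2\le k_j\le N-1$.

*Proof.* For $v\in V^N$, let
$$G_\epsilon(p,v)=\epsilon^{-1}\big(F(p+\epsilon v_1,\dots,p+\epsilon v_N)-\Phi(p)\big).$$
By Lemma 2, $D_{v_i}G_\epsilon=T(p+\epsilon v_i;v_{-i}-v_i)$ almost everywhere. Translations are continuous in $L^1_{\rm loc}$, so this converges to $T(p;v_{-i}-v_i)$ in $L^1_{\rm loc}(\Delta\times V^N)$. Along some sequence $\epsilon\to0$, the convergence holds in $L^1_{\rm loc}(V^N)$ for almost every $p$.

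Fix such a $p$. The maps $G_\epsilon(p,\cdot)$ vanish at $0$ and are equi-Lipschitz on bounded sets. They therefore converge locally uniformly to a map $G_p$ with $D_{v_i}G_p=T(p;v_{-i}-v_i)$. This derivative is bounded, so $G_p$ is globally Lipschitz. It is also invariant under common translations, so
$$G_p(v_1+u,\dots,v_N+u)-G_p(v)=G_p(u,\dots,u)=g_pu.$$

Put $m_p=g_p^{-1}G_p$. Along our sequence, $f(p+\epsilon v)=p+\epsilon m_p(v)+o(\epsilon)$. Since
$$\mathrm{KL}(p+\epsilon u\,\|\,p+\epsilon u')=\tfrac12\epsilon^2\|u-u'\|_p^2+o(\epsilon^2)$$
locally uniformly in $u,u'$, the rule $m_p$ is strategyproof for the Euclidean norm $\|\cdot\|_p$. It is also continuous, anonymous, unanimous and translation-equivariant. If $f$ is veto-free, then $m_p(v_1,0,\dots,0)=0$, and the Lipschitz bound gives condition 1 of Proposition 1. If $K=3$, condition 2 holds.

Apply Proposition 1, put $\xi_j=g_pb_j$, and differentiate to obtain (7). The admissible tuples $(\xi_j,k_j)_j$ form a nonempty compact set, defined by countably many equations that are measurable in $p$ and continuous in the tuple. So they admit a measurable selection, which is Borel after a change on a null set. ∎

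### C.3 From Frames to Hyperplanes

Let $\omega_j=\xi_j/|\xi_j|$, and define a locally finite measure on $\Delta\times\mathbb S$ by
$$\nu=dp\,\sum_j|\xi_j|^2\,(\delta_{\omega_j}+\delta_{-\omega_j}),$$
where $\delta_\omega$ is a point mass. Call a locally finite signed measure $\sigma$ on $\Delta\times\mathbb S$ *flat* if
$$\int\psi(\omega)\big(\langle\omega,e\rangle\,\partial_{e'}\zeta(p)-\langle\omega,e'\rangle\,\partial_e\zeta(p)\big)\,d\sigma=0$$
for all $e,e'\in V$, $\psi\in C(\mathbb S)$ and $\zeta\in C_c^\infty(\Delta)$. Equivalently, $\sigma$ is invariant under the local flows
$$(p,\omega)\mapsto\big(p+t(\langle\omega,e\rangle e'-\langle\omega,e'\rangle e),\ \omega\big).$$
These flows move $p$ in every direction perpendicular to $\omega$.

**Lemma 4.** The measure $\nu$ is flat.

*Proof.* A measure $\sigma$ is flat exactly when the $p$-marginal of $\psi(\omega)\,\omega\omega^\top\sigma$ is curl-free for every continuous $\psi$. Indeed, curl-freeness is the flatness identity with an extra factor $\omega$. That factor is removed by multiplying $\psi$ by each coordinate of $\omega$ and summing.

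Put $M_\psi=\sum_j\psi(\omega_j)\xi_j\xi_j^\top$. Since $\nu$ is even in $\omega$, it suffices to show that $M_\psi$ is curl-free for every even continuous $\psi$.

Call $x\in V$ *generic* if $\langle\xi_j(p),x\rangle\neq0$ for all $j$ and almost every $p$. By Fubini's theorem, almost every $x$ is generic. By Lemma 2 and dominated convergence, the right side of (7) is curl-free whenever all entries of $w$ are generic.

**Case 1: $f$ is veto-free.** Take generic $x,y$. Let $w$ consist of $r$ copies of $x$ and $N-1-r$ copies of $y$, and sum the right side of (7) over $r=1,\dots,N-2$. Recall that $1\le k_j-1\le N-2$. So the index $j$ contributes once if $\langle\xi_j,x\rangle$ and $\langle\xi_j,y\rangle$ have opposite signs, and never otherwise. Subtract twice this sum from the curl-free field $M_1=D\Phi$. We find that $M_\psi$ is curl-free for
$$\psi(\omega)=\operatorname{sgn}\langle\omega,x\rangle\operatorname{sgn}\langle\omega,y\rangle.$$

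For a standard Gaussian $x\in V$, a unit vector $e$ and odd $s$, the Hermite polynomials satisfy
$$\mathbb E\big[\operatorname{sgn}\langle\omega,x\rangle\,\mathrm{He}_s(\langle e,x\rangle)\big]=\sqrt{2/\pi}\ \mathrm{He}_{s-1}(0)\,\langle\omega,e\rangle^s,\tag{8}$$
and $\mathrm{He}_{s-1}(0)\ne0$. Integrate over $x$ with degree $s$ and over $y$ with degree $1$. Then $M_\psi$ is curl-free for $\psi=\langle\omega,e\rangle^{s+1}$. These functions and the constants span the even polynomials, which are dense in the even continuous functions.

**Case 2: the ranks $1$ and $N$ may occur.** Replacing $\xi_j$ by $-\xi_j$ replaces $k_j$ by $N+1-k_j$, so we may assume $k_j\ne N$. Let $J(p)=\{j:k_j=1\}$, and let $M^J_\psi$ be the part of $M_\psi$ with $j\in J$. Let $\nu_J=dp\sum_{j\in J}|\xi_j|^2\delta_{\omega_j}$, and let $\check\nu_J$ be its image under $\omega\mapsto-\omega$.

Take $w=(x,\dots,x)$ and $w=(-x,\dots,-x)$ in (7) and subtract. This shows that $M_\psi^J$ is curl-free for $\psi=\operatorname{sgn}\langle\cdot,x\rangle$. By (8), the same holds for every odd continuous $\psi$, so $\nu_J-\check\nu_J$ is flat. The two measures are mutually singular, and invariance under flows passes to positive and negative parts. Hence $\nu_J$ is flat, and $M_\psi^J$ is curl-free for every bounded Borel $\psi$. We may therefore subtract the terms with $j\in J$ from each field in Case 1, and apply that argument to the remaining indices. ∎

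Call a slice $H$, with Euclidean unit normal $\omega\in\mathbb S$, a *wall* if $(p,\omega)\in\operatorname{supp}\nu$ for some $p\in H$. By flatness and the convexity of $H$, this then holds for every $p\in H$.

**Lemma 5.** Exactly $d$ walls pass through each $p\in\Delta$, and they are pairwise orthogonal at $p$. If distinct walls $H_n,H_{n'}$ meet, then
$$n\circ n'\in\operatorname{span}(n,n').\tag{9}$$

*Proof.* For almost every $p$, the slices through $p$ with normals $\omega_j(p)$ are $d$ pairwise orthogonal walls. Since $\operatorname{supp}\nu$ is closed, every $p$ lies on $d$ such walls. For the first claim, it remains to show that any two distinct walls through a point $p_0$ are orthogonal there.

Disintegrate $\nu$ over $\omega$. Almost every conditional measure is locally invariant under translations perpendicular to $\omega$, and slices are connected. Therefore
$$\nu=\int\mathcal H^{d-1}|_H\otimes\delta_\omega\ d\mu(H,\omega)$$
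for a $\sigma$-finite positive measure $\mu$ on oriented slices. Here $\mathcal H^{s}$ is Hausdorff measure.

Suppose two distinct walls through $p_0$, with normals $\omega_0,\omega_0'$, are not orthogonal at $p_0$. Choose a small open ball $O$ around $p_0$, and continuous $\psi,\psi'\ge0$ that are positive at $\omega_0,\omega_0'$ respectively. Make the supports so small that $\omega\ne\pm\omega'$ and $\langle\omega,g_p^{-1}\omega'\rangle\neq0$ whenever $\omega\in\operatorname{supp}\psi$, $\omega'\in\operatorname{supp}\psi'$ and $p\in O$.

The $p$-marginals of $\psi\nu$ and $\psi'\nu$ have locally bounded densities $\rho,\rho'$. By the orthogonality in Lemma 3, $\rho\rho'=0$ almost everywhere on $O$.

Mollify with a nonnegative radial kernel of width $\epsilon$, and let $\kappa_\epsilon$ be its one-dimensional marginal. For small $\epsilon$ and $p\in O$,
$$\rho_\epsilon(p)=\int\psi(\omega)\,\kappa_\epsilon(\operatorname{dist}(p,H))\,d\mu(H,\omega),$$
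and similarly for $\rho'_\epsilon$. Convergence in $L^2(O)$ and Fatou's lemma give
$$0=\lim_{\epsilon\to0}\int_O\rho_\epsilon\rho_\epsilon'\ \ge\ \iint\psi(\omega)\psi'(\omega')\,\mathcal H^{d-2}(H\cap H'\cap O)\,d\mu\,d\mu.$$
Here we dropped the Jacobian factor $1/\sin\angle(\omega,\omega')\ge1$. The right side is positive: every neighborhood of each of the two walls has positive $\mu$-measure, and slices close to them meet inside $O$. This is a contradiction.

Finally, $n\circ n'$ annihilates $H_n\cap H_{n'}$, which spans $\{n,n'\}^\perp$. This gives (9). ∎

### C.4 From Hyperplanes to a Scored Tree

**Lemma 6.** Suppose $d$ slices through $p$ are pairwise orthogonal at $p$ and pairwise satisfy (9). Then they form the frame at $p$ of a scored tree, which is unique up to equivalence.

*Proof.* For two of the defining vectors, write $n\circ n'=sn+s'n'$. There are three cases.

- If $s=s'=0$, the supports of $n$ and $n'$ are disjoint.
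- If exactly one coefficient is nonzero, say $s$, then $n'=s$ on $\operatorname{supp}n$. So $\operatorname{supp}n$ lies in one nonzero level set of $n'$. This is a proper subset of $\operatorname{supp}n'$, because $n'$ takes both signs.
- If $ss'\neq0$, the supports coincide, and $s/n'+s'/n=1$ on them.

Fix a set $S$ that occurs as a support. By the third case, the reciprocals of the vectors with support $S$ are invertible affine functions of one another. These vectors therefore partition $S$ into the same level sets $B_1,\dots,B_m$, with $m\geq2$. Use the values of one reciprocal as scores $c_h$. Each vector with support $S$ is then proportional to the vector equal to $1/(t-c_h)$ on $B_h$, for some $t$ with $\sum_hp(B_h)/(t-c_h)=0$. Distinct slices give distinct roots $t$, so at most $m-1$ of the vectors have support $S$.

Consider the supports, their level sets, the singletons and $[K]$. By the three cases, any two of these sets are nested or disjoint. They form a rooted tree in which the children of a support are its level sets. In any rooted tree with $K$ leaves,
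$$\sum_{\text{internal nodes}}(\text{number of children}-1)=K-1.$$
We have exactly $K-1$ vectors. Hence every internal node is a support, and all of its $m-1$ roots occur. The slices thus form the frame of this scored tree.

The frame determines the nodes as supports, the children as level sets, and the scores up to affine maps as reciprocals. This gives uniqueness. ∎

**Lemma 7.** There is a single scored tree whose frame at every $p$ consists of the walls through $p$.

*Proof.* Fix $p$, with walls $H_1,\dots,H_d$. By Lemmas 5 and 6, they are level sets of the coordinates $\lambda_1,\dots,\lambda_d$ of a scored tree $\mathcal T$.

As $p'\to p$, any limit of the walls through $p'$ consists of $d$ orthogonal walls through $p$. So for $p'$ near $p$, we can label the walls through $p'$ so that $H_j'$ is close to $H_j$. Then $H_j'$ meets the segment $\bigcap_{l\neq j}H_l$ at some $p''\in\Delta$. By Lemma 5, $H_j'$ is the unique slice through $p''$ that is orthogonal there to every $H_l$ with $l\ne j$. By Lemma 1, that slice is a level set of $\lambda_j$.

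Hence the walls through $p'$ form the frame of $\mathcal T$ at $p'$. By the uniqueness in Lemma 6, the equivalence class of the tree is locally constant in $p$. It is constant because $\Delta$ is connected. ∎

### C.5 Proof of Theorem 2

Let $\lambda$ be the coordinates of the tree in Lemma 7. For almost every $p$, relabel so that $\xi_j(p)$ is normal to the level set of $\lambda_j$.

**Step 1: Decomposition.** At almost every profile, (4) and (7) give $D_iF=\sum_j\chi_{ij}\,\xi_j\xi_j^\top$, where $\chi_{ij}\in\{0,1\}$ and the $\xi_j$ are evaluated at $p_i$. The vector $\partial p/\partial\lambda_j$ is annihilated by $\xi_l$ for $l\ne j$. Using $\sum_j\xi_j\xi_j^\top=D\Phi$ and (2), we obtain
$$\frac{\partial F}{\partial\lambda_j(p_i)}=\chi_{ij}\,\Pi n_{j,\lambda_j(p_i)}.$$
If $\chi_{ij}=1$, the second part of (4) gives $\langle\xi_j,p_i-f\rangle=0$, which means $\lambda_j(f)=\lambda_j(p_i)$. On the other hand, (2) gives $dF=\sum_l\Pi n_{l,\lambda_l(f)}\,d\lambda_l(f)$, with linearly independent vectors. Comparing the two formulas yields
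$$\frac{\partial\lambda_l(f)}{\partial\lambda_j(p_i)}=\chi_{ij}\,\mathbf 1[l=j].$$
The rule is locally Lipschitz and the coordinate domain is a box. Therefore
$$\lambda_j(f(P))=\phi_j\big(\lambda_j(p_1),\dots,\lambda_j(p_N)\big),$$
where $\phi_j$ is continuous, symmetric, nondecreasing and unanimous. Moreover, $\phi_j$ is locally constant on the open set where it differs from all of its arguments.

**Step 2: Each coordinate is a median.** This step is the classical one-dimensional argument. Drop the index $j$. For $t\in I$ and $0\le r\le N$, let $Q_r(t)$ be the open box where the first $r$ arguments exceed $t$ and the others are below $t$. The set $\{\phi=t\}$ is open and closed in $Q_r(t)$. So $\phi-t$ has a constant sign $\sigma_r(t)\in\{-1,0,1\}$ on this box, and $\sigma_r(t)$ is nondecreasing in $r$.

For $t<t'$, the boxes $Q_r(t)$ and $Q_r(t')$ intersect, so $\sigma_r(t')\ge0$ implies $\sigma_r(t)=1$. Hence there are $\beta_0\le\dots\le\beta_N$ in $\bar I$ with $\sigma_r(t)=\operatorname{sgn}(\beta_r-t)$ for $t\neq\beta_r$. By unanimity, $\beta_0$ and $\beta_N$ are the endpoints of $I$.

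Fix $s\in I^N$, and let $t\in I$ differ from all the $s_i$ and $\beta_r$. If exactly $r$ arguments exceed $t$, then both $\phi(s)$ and the median of $s_1,\dots,s_N,\beta_1,\dots,\beta_{N-1}$ exceed $t$ exactly when $\beta_r>t$. These two numbers are therefore equal, and $f$ is given by Algorithm 1.

**Step 3: Uniqueness.** Suppose $f$ is given by some scored tree, and no coordinate of $p$ equals a phantom. Then $m_p$ is a fixed-rank rule whose axes are the Fisher normals of the frame at $p$. A fixed-rank rule determines its axes, because its creases lie on the hyperplanes $\langle\xi_j,v_i-v_{i'}\rangle=0$ and every $j$ occurs. So $f$ determines the frame at almost every $p$, and Lemma 6 determines the tree. ∎

### C.6 Proof of Corollary 1

For a star, (1) defines a continuous map from $\prod_j\bar I_j$ onto $\bar\Delta$. It is injective, since by (3) the coordinates are the ordered roots of $\sum_ap(a)\prod_{a'\ne a}(t-c_{a'})$. So it is a homeomorphism, and the rule extends continuously. The extension is anonymous and veto-free.

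For $p\in\bar\Delta$, let $u^p(t)=\sum_{a:p(a)>0}p(a)\log|t-c_a|$. This function is continuous with values in $[-\infty,\infty)$, and $-\mathrm{KL}(p\|q)=C(p)+\sum_ju^p(\lambda_j(q))$ still holds. By (3), the derivative of $u^p$ on $I_j$ has the sign of $\lambda_j(p)-t$. The proof of Theorem 1 now gives DSIC.

Conversely, let $f$ satisfy the four axioms on $\bar\Delta^N$. Step 1 of Lemma 2 shows that $f(\Delta^N)\subset\Delta$, so Theorem 2 applies to the restriction. Suppose its tree has an internal node $S\ne[K]$, and let $I_j$ be a gap of $S$. Since $\phi_j$ is symmetric and nonconstant, there are $s,s',s_2,\dots,s_N$ with
$$\phi_j(s,s_2,\dots,s_N)\ne\phi_j(s',s_2,\dots,s_N).$$
Give labelers $2,\dots,N$ the $j$-th coordinates $s_2,\dots,s_N$, and let them agree in all other coordinates. Consider two reports for labeler 1 that put mass $\epsilon$ on $S$ and are uniform outside $S$. Fix their conditional distributions on $S$ so that $\lambda_j=s$ and $\lambda_j=s'$ respectively.

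The rule is veto-free, so labeler 1 affects no output coordinate other than $j$. The two outputs are therefore distinct and independent of $\epsilon$. But the two reports have the same limit as $\epsilon\to0$, which contradicts continuity. ∎

### C.7 Proof of Corollary 2

By the uniqueness in Theorem 2, a permutation that commutes with $f$ preserves its scored tree up to equivalence. It therefore permutes the scores of the root's children by an affine map, which is the identity or a reflection. If the permutation has odd order, it fixes each child of the root. By induction down the tree, it then fixes every leaf. By Cauchy's theorem, the order of the symmetry group is a power of two.

For $K\ge3$ this excludes the full symmetric group, and transitivity forces $K$ to be a power of two. Conversely, if $K$ is a power of two and $N$ is odd, the ordinary median on the complete binary tree commutes with every automorphism of that tree. These automorphisms act transitively on the leaves. ∎
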